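# Copositive linear models for polyhedral complementarity problems

Claude

*Autonomous unpublished manuscript*

*Keywords:* Multivalued complementarity problem; Polyhedral multifunction; Copositive matrix; Exact penalty; Lemke's algorithm

**Abstract.** We consider the multivalued complementarity problem for the sum of a $c$-homogeneous and a zero-homogeneous polyhedral multifunction, both with nonempty compact convex values. We show that it is a linear complementarity problem in more variables, and that the usual existence hypotheses survive the passage. A single matrix reproduces the solution set for every right-hand side. This matrix is copositive if both multifunctions are, and it inherits the $R_0$, García and regularity properties of the $c$-homogeneous one. It can be computed in polynomial time from rational inequality descriptions of the pieces of the graphs. As a consequence, Lemke's algorithm solves the problem in the regular case, and in the copositive case whenever the right-hand side lies in the dual of the complementarity kernel.

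## 1. Introduction

Let $\Phi,\Psi:\mathbb R^n_+\rightrightarrows\mathbb R^n$ be multifunctions and let $q\in\mathbb R^n$. The multivalued complementarity problem asks to

$$\text{find } x\ge0,\ y\in\Phi(x),\ r\in\Psi(x)\ \text{ with }\ y+r+q\ge0,\quad\langle y+r+q,x\rangle=0.\tag{MCP}$$

We write $\mathcal S(q,\Phi,\Psi)$ for the set of such $x$. The case $\Phi(x)=\{Nx\}$, $\Psi=0$ is the linear complementarity problem $\mathrm{LCP}(q,N)$, with solution set $\mathrm{SOL}(q,N)$ [1]. Building on [2,3], López [4] studied (MCP) for homogeneous polyhedral mappings and found that its solution sets behave like those of the linear problem. The next example suggests an explanation and shows the obstacle to it.

**Example 1.** (a) A square matrix $N=\begin{pmatrix}A&B\\C&D\end{pmatrix}$, with $A$ square, defines the multifunction

$$F(x)=\{Ax+Bu:\ u\in\mathrm{SOL}(Cx,D)\},\qquad x\ge0.\tag{1}$$

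We then call $N$ a *model* of $F$. The mapping $F$ is polyhedral, and $\mathcal S(q,F,0)$ is the projection of $\mathrm{SOL}((q,0),N)$ on the variable $x$. In (1) we have $\langle x,Ax+Bu\rangle=\langle(x,u),N(x,u)\rangle$, so $F$ is copositive whenever $N$ is.

(b) The mapping $F(x)=(|x_2-x_3|,0,0)$ is copositive. Its obvious model has $u=\max\{x_2-x_3,0\}$ and $F_1=2u-x_2+x_3$. The quadratic form of this model equals $-1$ at $x=(1,1,0)$, $u=0$.

The obstacle is that copositivity of $F$ concerns only the pairs $(x,u)$ occurring in (1), whereas copositivity of $N$ concerns the whole orthant. We ask whether it can always be removed: *is every copositive polyhedral problem a copositive linear problem in more variables?*

We prove that it is for the mappings of [4], namely $c$-homogeneous $\Phi$ and zero-homogeneous $\Psi$ with nonempty compact convex values (Theorem 14). The matrix does not depend on $q$, its order is polynomial in the size of the description of the graphs, and it also reproduces the complementarity kernel. The existence results in [4, Theorems 14 and 16] thus reduce to the linear theory, and Lemke's algorithm finds the solutions that they promise (Corollary 15). Convexity of the values cannot be dropped (Remark 12).

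Linear complementarity representations of piecewise linear systems go back to Eaves and Lemke [5] and van Bokhoven [6]. For continuous mappings the block $D$ can be chosen to be a triangular $P$-matrix (see [7]), but this gives no control of the quadratic form of $N$. Reductions between piecewise linear fixed point problems, linear complementarity problems and games [8–10] treat one instance at a time. They do not describe the dependence on $q$ of a solution set that may be empty or unbounded. We know of no earlier general representation that preserves copositivity, even for single-valued mappings and with no bound on the order.

In Section 2 we compute a polyhedral mapping by a circuit of relays. In Section 3 we enlarge the circuit so that it also computes Lagrange multipliers for its own equations, and we use them to correct the quadratic form. Section 4 applies this to (MCP). Penalizing complementarity conditions through error bounds is standard [11], and putting a multiplier function into a penalty is Fletcher's idea [12].

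We use the following notation: $e$ is a vector of ones; $t_+=\max\{t,0\}$; $\|\cdot\|$ is the Euclidean norm or its operator norm; $X^*=\{q:\langle q,x\rangle\ge0\ \forall x\in X\}$; and $\sigma_X$ is the support function of $X$.

## 2. Homogeneous polyhedral multifunctions and circuits

A multifunction is *polyhedral* if its graph is a finite union of polyhedra. We fix a vector $d>0$ and a function $c:(0,\infty)\to(0,\infty)$ with $c(t)\to\infty$ as $t\to\infty$. We put $\Delta_d=\{x\ge0:\langle d,x\rangle=1\}$.

**Definition 2** ([3,4]). Among the polyhedral mappings $\mathbb R^n_+\rightrightarrows\mathbb R^n$ with nonempty compact convex values:

- $\mathcal P_c$ consists of the *$c$-homogeneous* ones, for which $\Phi(0)=\{0\}$ and $\Phi(t\omega)=c(t)\Phi(\omega)$ for $\omega\in\Delta_d$, $t>0$;
- $\mathcal P_0$ consists of the *zero-homogeneous* ones, for which $0\in\Psi(0)$ and $\Psi(t\omega)=\Psi(\omega)$ for $\omega\in\Delta_d$, $t>0$.

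A mapping $\Phi$ is *copositive* if $\langle x,y\rangle\ge0$ on its graph, and *strictly copositive* if this inequality is strict for $x\ne0$. It belongs to $R_0$ if its *kernel* $\mathcal S(0,\Phi,0)$ is $\{0\}$. It belongs to the García class $G(d)$ if $\mathcal S(\tau d,\Phi,0)=\{0\}$ for all $\tau>0$. The *regular* class is $R(d)=R_0\cap G(d)$. We also put

$$W(q,\Phi)=\{x\in\mathcal S(0,\Phi,0):\langle q,x\rangle\le0\}.$$

These notions apply to a matrix $N$ through the mapping $x\mapsto\{Nx\}$.

**Lemma 3** (Hoffman [13]; see [14, Theorem 10.5]). *For every matrix $G$ there is $\kappa>0$ with the following property. If each row of $G'$ is a row of $G$ or of $-G$, and $P=\{z:G'z\le h\}$ is nonempty, then*

$$\operatorname{dist}(z,P)\le\kappa\|(G'z-h)_+\|_1\quad\text{for all }z.$$

*For rational $G$ one can take $\log_2\kappa$ to be a fixed polynomial in the encoding length of $G$.*

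**Definition 4.** A *circuit* has an input $x\in\mathbb R^k_+$ and gates $i=1,\dots,m$. Gate $i$ carries four variables $v_i^\pm,w_i^\pm$ and a linear form $g_i$, called its *drive*. The drive may involve $x$, all the $v_j^\pm$, and those $w_j^\pm$ with $j<i$. Let $z\in\mathbb R^{k+4m}$ collect $x$ and the gate variables. A *state* is a vector $z\ge0$ such that, for all $i$,

$$w_i^\pm=(\pm g_i(z))_+,\qquad v_i^++v_i^-=\langle e,x\rangle,\qquad v_i^+w_i^-=v_i^-w_i^+=0.\tag{2}$$

Together with an output matrix $Y$, the circuit *computes* the mapping

$$F(x)=\{Yz:\ z\text{ is a state with input }x\}.$$

Thus $v_i^+$ is an ideal relay. It equals $\|x\|_1$ if $g_i>0$, vanishes if $g_i<0$, and may take any intermediate value if $g_i=0$. The states form a closed cone. Induction on $i$ gives a number $\kappa$, of polynomial length for rational drives, such that

$$\|z\|\le\kappa\|x\|_1\quad\text{for every state }z.\tag{3}$$

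Suppose that gates are *appended* to a circuit, the old drives being unchanged. Every new state restricts to an old one. Conversely, every old state extends to a new one. Indeed, with the old variables fixed, the new drives are continuous functions of the new variables $v_i^+\in[0,\|x\|_1]$. Conditions (2) then form a variational inequality on a box, which is solvable by the Hartman–Stampacchia theorem. Hence appending gates does not change the computed mapping.

In what follows, a *constant* is a positive number depending only on the data. Each constant used in a construction comes from dimensions, matrix norms, Lemma 3 and (3) by a fixed number of arithmetic operations, and it may be enlarged when it is chosen. For rational data it can therefore be taken to be an integer computable in polynomial time. This accounts for all our statements on computing time.

**Example 5.** In (a) and (b) we normalize the input by $\|x\|_1=1$. A *signal* is a linear form in $z$.

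(a) A gate with drive $f-g$ yields the signal $\max\{f,g\}=g+w^+$. The maximum of $p$ signals thus costs $p-1$ gates.

(b) Let $a_1,\dots,a_l\in\mathbb R^n$, let $\Omega=[-\rho,\rho]^n$, and let $\eta_1,\dots,\eta_l$ be signals whose $w$-variables belong to earlier gates. Take $n$ gates and put $y=\rho(v^+-v^-)$ for them. Take $l$ more gates with drives $\langle a_i,y\rangle-\eta_i$, and call their $v^+$-variables $\nu_i$. Give the first $n$ gates the components of $-\sum_i\nu_ia_i$ as drives.

Conditions (2) say that $\nu_i$ is a subgradient of $t\mapsto t_+$ at $\langle a_i,y\rangle-\eta_i$, and that $-\sum_i\nu_ia_i$ is normal to $\Omega$ at $y$. For given values of the $\eta_i$, they can be met exactly when $y$ minimizes

$$\textstyle\sum_i(\langle a_i,\cdot\rangle-\eta_i)_+$$

over $\Omega$. The minimum value is a signal, namely the sum of the $w^+$-variables of the last $l$ gates. This is a simple instance of the optimization gates of [9].

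(c) Let $F$ have a model in which $D$ is *strictly semimonotone*, that is, $\max_iu_i(Du)_i\ge\gamma\|u\|^2$ for some $\gamma>0$ and all $u\ge0$. This covers $P$-matrices and strictly copositive matrices. Put $u=\rho v^+$ with $\rho>\|C\|/\gamma$, and use the drives $-(Cx+Du)$.

Both in a state and at a solution of $\mathrm{LCP}(Cx,D)$ we have $u_i(Cx+Du)_i\le0$ for all $i$, whence $\|u\|\le\|C\|\|x\|_1/\gamma$. For $x\ne0$ this forces $v^->0$, and for $x=0$ it forces $u=0$. The states therefore correspond exactly to the solutions, and a circuit computes $F$.

The next fact is a form of the envelope theorem of [15].

**Lemma 6.** *Let a nonempty convex set $X$ be a finite union of polytopes, each defined by inequalities $\langle a,y\rangle\le b$ with $a$ in a finite set $\mathcal A$. Then*

$$X=\{y:\langle a,y\rangle\le\sigma_X(a)\ \ \forall a\in\mathcal A\}.$$

**Proof.** Let $X'\supseteq X$ be the right-hand side. The set $X$ is a polytope, and it is covered by the members of the union that have the same dimension as $X$.

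Take one such member. Those of its inequalities that are tight on all of it define its affine hull, even when read as inequalities [14, Section 8.2]. They are also tight on $X$, so $X'\subseteq\operatorname{aff}X$.

Each facet of $X$ contains a facet of some such member. Within $\operatorname{aff}X$ it is therefore defined by an inequality $\langle a,y\rangle\le\sigma_X(a)$ with $a\in\mathcal A$. Hence $X'\subseteq X$. □

**Proposition 7.** *Let $F:\mathbb R^k_+\rightrightarrows\mathbb R^n$ have nonempty compact convex values, and let its graph be the union of the cones*

$$P_s=\{(x,y):x\ge0,\ \langle a_i,y\rangle\le\langle b_i,x\rangle\ \ \forall i\in I_s\},\qquad s=1,\dots,p,$$

*where the sets $I_s$ partition $\{1,\dots,l\}$. Then $F$ is computed by a circuit with $O(p(n+l))$ gates. For rational data the circuit is found in polynomial time.*

**Proof.** The compact cone $F(0)$ is $\{0\}$. By Lemma 3 there is a constant $\rho$ with $\|y\|_\infty\le\rho\|x\|_1$ on the graph. By homogeneity and (3) it suffices to treat $\|x\|_1=1$. Put $\Omega=[-\rho,\rho]^n$ and fix $T>2\rho\max_i\|a_i\|_1$. We use four groups of gates, in this order.

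1. For each $s$, Example 5(b) gives a minimizer $y^s$ of $\sum_{i\in I_s}(\langle a_i,\cdot\rangle-\langle b_i,x\rangle)_+$ over $\Omega$, and the minimum value $\pi_s$.
2. For each $i$, Example 5(a) gives $\eta_i=\max_s(\langle a_i,y^s\rangle-\gamma_s)$, with $\gamma_s$ defined in group 4.
3. Example 5(b) gives a minimizer $y$ of $\sum_{i=1}^l(\langle a_i,\cdot\rangle-\eta_i)_+$ over $\Omega$, and the minimum value $\pi$.
4. For each $s$, one gate has drive $\pi_s-\pi$, and $\gamma_s$ is $T$ times its $v^+$-variable.

Only $v$-variables are fed back, so this is a circuit. Its output is $y$.

Consider a state. We have $\pi_s=0$ exactly when $P_s$ has a point over $x$, and then $y^s\in F(x)$. At least one such $s$ exists. If $\pi>0$, then $\gamma_s=0$ for this $s$, so $\langle a_i,y^s\rangle\le\eta_i$ for all $i$. The minimum in group 3 is then zero, a contradiction.

Hence $\pi=0$, and for each $i$ there is $s$ with

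$$\langle a_i,y\rangle\le\langle a_i,y^s\rangle-\gamma_s.$$

The choice of $T$ gives $\gamma_s<T$ for this $s$, so $\pi_s=0$ and $y^s\in F(x)$. Thus $\langle a_i,y\rangle\le\sigma_{F(x)}(a_i)$ for all $i$, and $y\in F(x)$ by Lemma 6.

Conversely, let $(x,y)\in P_{s_0}$. Take $y^{s_0}=y$ and arbitrary minimizers $y^s$ for the other indices. Put $\gamma_s=0$ if $\pi_s=0$, and $\gamma_s=T$ otherwise. Then $y$ is a minimizer in group 3 with value $\pi=0$, and these choices give a state with output $y$. □

## 3. Linear models

Consider a circuit with set of states $Z$. We call $(w_i^+,w_i^-)$, $(v_i^+,w_i^-)$ and $(v_i^-,w_i^+)$ the *pairs* of gate $i$. Define the linear forms

$$\alpha_i=w_i^+-w_i^--g_i,\qquad\beta_i=v_i^++v_i^--\langle e,x\rangle,$$

and the *energy*

$$E(z)=\sum_i\left(\alpha_i^2+\beta_i^2+2w_i^+w_i^-+v_i^+w_i^-+v_i^-w_i^+\right).$$

The energy is nonnegative on the orthant, and its zeros there are exactly the states.

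**Lemma 8.** *There is a constant $\kappa$ such that, for all $z\ge0$,*

$$\operatorname{dist}(z,Z)\le\kappa\Big(\sum_i(|\alpha_i|+|\beta_i|)+\sum_{\text{pairs }(a,b)}\min\{a,b\}\Big),\qquad\operatorname{dist}(z,Z)^2\le\kappa E(z).$$

**Proof.** In each pair select a variable that is smallest at $z$. The nonnegative vectors on which all $\alpha_i,\beta_i$ and all selected variables vanish form a polyhedral cone contained in $Z$. Lemma 3 applied to this cone gives the first bound. The second follows from the Cauchy–Schwarz inequality and $\min\{a,b\}^2\le ab$, after enlarging $\kappa$. □

The energy is only quadratic in the residuals $\alpha_i,\beta_i$, while $\langle x,y\rangle$ may change to first order in them. The next lemma removes these first-order changes.

**Lemma 9.** *Let a circuit with $m$ gates and output $y$ compute $F:\mathbb R^k_+\rightrightarrows\mathbb R^k$. One can append first $3m$ gates and then $k+27m$ gates so that the following holds.*

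*Let $\zeta$ collect $x$ and the variables of the first $4m$ gates, and let $z$ and $E$ refer to the whole circuit. There are a matrix $R$ with $11m$ rows and constants $\rho,K_0$ such that, with $\lambda=\rho(v^+-v^-)$ formed from the last $11m$ gates:*

(a) *$R\zeta=0$ whenever $\zeta$ is a state of the circuit formed by the first $4m$ gates;*

(b) *if $F$ is copositive, then*

$$\langle x,y\rangle+2\langle\lambda,R\zeta\rangle+K_0E(z)\ge0\quad\text{for all }z\ge0.$$

*For rational data the construction takes polynomial time.*

**Proof.** *Step 1: nonnegativity on a polyhedral cone.* For each of the $3m$ pairs $(a,b)$ of the given circuit, append a gate with drive $a-b$. Let $\tilde E(\zeta)$ be the energy of the resulting circuit. Let $R\zeta$ list its $8m$ forms $\alpha_i,\beta_i$ and the $3m$ forms $w^+-a$ of the new gates. In a state we have $ab=0$, so $(a-b)_+=a$. This proves (a).

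Put $\mathcal C=\{\zeta\ge0:R\zeta=0\}$ and let $\zeta\in\mathcal C$. Each new gate has $w^+=a$, $w^-=b$ and $v^++v^-=\|x\|_1$. It therefore contributes at least

$$v^+b+v^-a\ge\|x\|_1\min\{a,b\}$$

to $\tilde E(\zeta)$.

Let $z^1$ be the part of $\zeta$ belonging to the given circuit. Let $\bar z^1$ be a nearest state of that circuit, with input $\bar x$ and output $\bar y$, and put $\delta=\|z^1-\bar z^1\|$. The two bounds of Lemma 8 give

$$\|x\|_1\delta+\delta^2\le\kappa\tilde E(\zeta).$$

On the other hand, (3) gives $\|\bar z^1\|\le\kappa(\|x\|_1+k\delta)$, and

$$|\langle x,y\rangle-\langle\bar x,\bar y\rangle|\le\|Y\|\,\delta\,(2\|\bar z^1\|+\delta).$$

Hence $\langle x,y\rangle+K_1\tilde E(\zeta)\ge\langle\bar x,\bar y\rangle$ for some constant $K_1$. Define the quadratic form $Q(\zeta)=\langle x,y\rangle+K_1\tilde E(\zeta)$. Since $\bar y\in F(\bar x)$,

$$Q\ge0\text{ on }\mathcal C\quad\text{if }F\text{ is copositive}.\tag{4}$$

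*Step 2: computing multipliers.* Write $Q(\zeta)=\langle\zeta,H\zeta\rangle$ with $H$ symmetric, and fix a constant $L\ge\|H\|$. Put

$$\ell_\zeta(\xi,\lambda)=Q(\zeta)+2\langle H\zeta,\xi-\zeta\rangle+L\|\xi-\zeta\|^2+2\langle\lambda,R\xi\rangle.$$

Expanding $Q$ at $\zeta$ shows that

$$0\le\ell_\zeta(\xi,\lambda)-Q(\xi)-2\langle\lambda,R\xi\rangle\le2L\|\xi-\zeta\|^2.\tag{5}$$

Let $\zeta$ be a state with $x\ne0$. The minimizer $\xi^*$ of $\ell_\zeta(\cdot,0)$ over $\mathcal C$ is the projection of $\zeta-H\zeta/L$ onto $\mathcal C$, so $\|\xi^*\|\le2\|\zeta\|$. Its Lagrange multipliers are the solutions of the feasible linear system

$$H\zeta+L(\xi^*-\zeta)+R^{\mathsf T}\lambda\ge0,\quad\text{with equality on the support of }\xi^*.$$

Lemma 3, applied at $\lambda=0$, gives a multiplier $\lambda^*$ of norm at most a constant times $\|\zeta\|$. By (3) there is a constant $\rho$, independent of $\zeta$, with

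$$\|\xi^*\|<\rho\|x\|_1,\qquad\|\lambda^*\|<\rho\|x\|_1.$$

In particular, $(\xi^*,\lambda^*)$ is a saddle point of $\ell_\zeta$ on the box

$$0\le\xi_j\le\rho\|x\|_1,\qquad|\lambda_j|\le\rho\|x\|_1.\tag{6}$$

Now append $k+16m$ gates and put $\xi=\rho v^+$ for them. Append $11m$ more gates and put $\lambda=\rho(v^+-v^-)$ for them. Give these two groups the drives $-\nabla_\xi\ell_\zeta$ and $\nabla_\lambda\ell_\zeta$, which are linear in $(\zeta,\xi,\lambda)$.

In a state of the whole circuit with $x\ne0$, conditions (2) say that $(\xi,\lambda)$ is a saddle point of the convex–concave function $\ell_\zeta$ on the box (6). Saddle points form a product set, so $(\xi^*,\lambda)$ is also one. The upper bounds on $\xi$ are inactive at $\xi^*$. By convexity, $\xi^*$ therefore minimizes $\ell_\zeta(\cdot,\lambda)$ over the whole orthant.

If $F$ is copositive, (5) and (4) give $\ell_\zeta(\xi^*,\lambda)\ge Q(\xi^*)\ge0$. Thus every state satisfies

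$$\ell_\zeta(\eta,\lambda)\ge0\quad\text{for all }\eta\ge0.\tag{7}$$

This includes the case $x=0$, in which the state is zero by (3).

*Step 3: conclusion.* Let $F$ be copositive, and let $z\ge0$ be arbitrary, with parts $\zeta,\lambda$. Let $\bar z$ be a nearest state of the whole circuit, with parts $\bar\zeta,\bar\lambda$, and put $\delta=\|z-\bar z\|$. By (5) and (7),

$$Q(\zeta)+2\langle\bar\lambda,R\zeta\rangle\ge\ell_{\bar\zeta}(\zeta,\bar\lambda)-2L\delta^2\ge-2L\delta^2.$$

Since $R\bar\zeta=0$, we also have

$$\langle\lambda-\bar\lambda,R\zeta\rangle=\langle\lambda-\bar\lambda,R(\zeta-\bar\zeta)\rangle\ge-2\rho\|R\|\delta^2.$$

Finally, $\delta^2\le\kappa E(z)$ by Lemma 8 for the whole circuit, and $\tilde E(\zeta)\le E(z)$. Hence (b) holds with $K_0=K_1+\kappa(2L+4\rho\|R\|)$. □

It remains to distribute this quadratic form over the rows of a matrix without creating new solutions.

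**Theorem 10.** *Let $F:\mathbb R^k_+\rightrightarrows\mathbb R^k$ be computed by a circuit with $m$ gates. Then $F$ has a model $N$ of order $5k+124m$ such that:*

(a) *$D$ is strictly copositive, and there is a constant $\kappa$ with $\|u\|\le\kappa\|x\|_1$ for all $x\ge0$ and $u\in\mathrm{SOL}(Cx,D)$;*

(b) *$N$ is copositive (respectively, strictly copositive) if and only if $F$ is.*

*For rational data $N$ is computed in polynomial time.*

**Proof.** Take the circuit of Lemma 9. It has $k+31m$ gates, so $z=(x,u)$ has $5k+124m$ coordinates. We label the rows of a matrix by these coordinates and define two linear maps.

- $Jz$ has the entry $w_i^-$ in the rows $w_i^+$ and $v_i^+$, the entry $w_i^+$ in the rows $w_i^-$ and $v_i^-$, and zeros in the rows $x$.
- $Mz$ has $y$ in the rows $x$, the entries $\pm2\rho R\zeta$ in the rows $v^\pm$ of the last $11m$ gates, and zeros elsewhere.

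For a constant $K\ge K_0+1$ put

$$Nz=K\Big(\sum_i(\alpha_i\nabla\alpha_i+\beta_i\nabla\beta_i)+Jz\Big)+Mz.$$

Then

$$\langle z,Nz\rangle=KE(z)+\langle x,y\rangle+2\langle\lambda,R\zeta\rangle.\tag{8}$$

We claim that, for $x\ge0$, we have $u\in\mathrm{SOL}(Cx,D)$ if and only if $(x,u)$ is a state.

Let $u\in\mathrm{SOL}(Cx,D)$. We show that all $\alpha_i$ vanish, by downward induction on $i$. The variables $w_i^\pm$ occur in $\alpha_j$ only for $j\ge i$. If $\alpha_j=0$ for all $j>i$, the rows $w_i^\pm$ of $Nz$ are therefore

$$K(\pm\alpha_i+w_i^\mp)=K(w_i^\pm\mp g_i).$$

Complementarity gives $w_i^\pm=(\pm g_i)_+$, and hence $\alpha_i=0$.

For each of the first $4m$ gates, the rows $v_i^\pm$ now read $K(\beta_i+w_i^\mp)$. One of $w_i^\pm$ vanishes, so $\beta_i\ge0$. If $\beta_i>0$, complementarity gives $v_i^\pm=0$, and then $\beta_i=-\langle e,x\rangle\le0$, which is absurd. Thus $\beta_i=0$, and complementarity gives $v_i^\pm w_i^\mp=0$.

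It follows that $\zeta$ is a state, and $R\zeta=0$ by Lemma 9(a). The same argument now applies to the remaining gates, so $z$ is a state.

Conversely, in a state all $\alpha_i,\beta_i$ and $R\zeta$ vanish. The rows $u$ of $Nz$ then equal those of $KJz$, which are nonnegative and complementary to $u$. This proves the claim. In a state the rows $x$ of $Nz$ equal $y$. Since appending gates has not changed the computed mapping, $N$ is a model of $F$.

(a): The bound on $u$ follows from (3). Let $z=(0,u)\ge0$, and let $\bar z$ be a nearest state, at distance $\delta$. Its input has norm at most $\delta$. By (3), $\|z\|$ is at most a constant times $\delta$. By Lemma 8, $\|z\|^2$ is then at most a constant times $E(z)$. Hence (8) is positive for $u\ne0$ once the constant $K$ is large enough.

(b): The "only if" parts follow from Example 1(a). If $F$ is copositive, then (8) and Lemma 9(b) give

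$$\langle z,Nz\rangle\ge E(z)\ge0\quad\text{for all }z\ge0.$$

If $\langle z,Nz\rangle=0$, then $z$ is a state with $\langle x,y\rangle=0$. For strictly copositive $F$ this forces $x=0$, and so $z=0$. □

Example 5(c) and Theorem 10 give a characterization that does not mention convexity.

**Corollary 11.** *For a copositive mapping $F:\mathbb R^k_+\rightrightarrows\mathbb R^k$ the following are equivalent:*

(a) *$F$ is computed by a circuit;*

(b) *$F$ has a model with $D$ strictly semimonotone;*

(c) *$F$ has a copositive model with $D$ strictly copositive.*

**Remark 12.** (a) The order in Theorem 10 is linear in the number of gates, although $F$ may have exponentially many pieces. This happens for the componentwise maxima of linear forms in [4, Example 4(b)].

(b) The multiplier term in (8) cannot be omitted. One gate with drive $x_2$ and output $y=(w^+,-x_1)$ computes the copositive mapping $(x_2,-x_1)$. Take $x=(1,1)$, $v^+=2$, $w^+=1-t$ and $v^-=w^-=0$. Then $\langle x,y\rangle+KE=-t+Kt^2$, which is negative for small $t>0$.

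(c) A copositive homogeneous polyhedral mapping with nonempty compact values need not have a copositive model. For $n=2$, let $F(x)$ consist of $\|x\|_1(2,1)$ if $x_1>x_2$, of $\|x\|_1(1,2)$ if $x_1<x_2$, and of both vectors if $x_1=x_2$. Its kernel is $\{0\}$, and $\mathcal S(-e,F,0)=\emptyset$.

For any model $N$, the elements of $\mathrm{SOL}(0,N)$ have $x=0$, so $(-e,0)\in\mathrm{SOL}(0,N)^*$. A copositive linear problem is solvable for every right-hand side in this dual cone [1, Theorem 3.8.6]. Hence $N$ is not copositive.

## 4. Reduction and existence results

To apply Theorem 10 to (MCP) we add a homogenizing variable. Let $\Upsilon$ be $\Phi\in\mathcal P_c$ or $\Psi\in\mathcal P_0$. Replace each nonempty piece $\{(x,y):Uy\le Vx+h\}$ of its graph by the cone

$$\{(x_0,x,y):x_0\ge0,\ Uy\le Vx+x_0h\}.$$

The union of these cones is the graph of a mapping $\hat\Upsilon:\mathbb R^{1+n}_+\rightrightarrows\mathbb R^n$. For $x_0>0$ we have $\hat\Upsilon(x_0,x)=x_0\Upsilon(x/x_0)$.

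**Lemma 13.** *We have $\hat\Psi(0,x)=\{0\}$ for all $x\ge0$, and $\hat\Phi(0,0)=\{0\}$. There is $a>0$ such that*

$$\hat\Phi(0,t\omega)=at\,\Phi(\omega)\quad\text{for all }\omega\in\Delta_d,\ t>0.$$

*In particular, $\hat\Phi$ and $\hat\Psi$ have nonempty compact convex values.*

**Proof.** The graph of $\hat\Upsilon(0,\cdot)$ is the union of the recession cones of the pieces. Equivalently, it consists of the limits of sequences $\varepsilon_j(x^j,y^j)$ with $\varepsilon_j\downarrow0$ and $y^j\in\Upsilon(x^j)$. Since the values of $\Upsilon$ are bounded, no piece has a recession direction $(0,y)$ with $y\ne0$. Hence $\hat\Upsilon(0,0)=\{0\}$ and $\Upsilon(\Delta_d)$ is bounded. The range of $\Psi$ is therefore bounded, which settles $\hat\Psi$.

The case $\Phi\equiv\{0\}$ is clear. Otherwise choose $\omega\in\Delta_d$ and $b$ with $\sigma_{\Phi(\omega)}(b)>0$. The function

$$t\mapsto\sigma_{\Phi(t\omega)}(b)=c(t)\,\sigma_{\Phi(\omega)}(b)$$

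is the maximum of the values of finitely many parametric linear programs, so it is affine for large $t$. It tends to infinity, whence $c(t)/t\to a$ for some $a>0$.

Now let $\varepsilon_jx^j\to t\omega\ne0$ with $\omega\in\Delta_d$, and write $x^j=t_j\omega^j$ with $\omega^j\in\Delta_d$. Then $t_j\to\infty$, $\omega^j\to\omega$ and $\varepsilon_jc(t_j)\to at$. The graph of $\Phi$ is closed, so every limit of $\varepsilon_jy^j$ lies in $at\,\Phi(\omega)$. Each point of this set is obtained with $\omega^j=\omega$. □

**Theorem 14.** *Let $\Phi\in\mathcal P_c$ and $\Psi\in\mathcal P_0$, and let their graphs be given by $p$ polyhedra with $l$ inequalities in all. There is a matrix $N$ of order $O(p(n+l))$, acting on vectors $z=(x_0,x,u)$, with the following properties. Here $\Pi z=x$ and $\hat q=(-1,q,0)$.*

(a) *For every $q\in\mathbb R^n$,*

$$\mathcal S(q,\Phi,\Psi)=\Pi\,\mathrm{SOL}(\hat q,N).$$

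*The set $\mathrm{SOL}(\hat q,N)$ is bounded if and only if $\mathcal S(q,\Phi,\Psi)$ is.*

(b) *We have $\mathcal S(0,\Phi,0)=\Pi\,\mathrm{SOL}(0,N)$, and*

$$\begin{aligned}
N\in R_0&\iff\Phi\in R_0,\\
\hat q\in\mathrm{SOL}(0,N)^*&\iff q\in\mathcal S(0,\Phi,0)^*,\\
W(\hat q,N)=\{0\}&\iff W(q,\Phi)=\{0\}.
\end{aligned}$$

(c) *If $\Phi$ and $\Psi$ are copositive, so is $N$. If $N$ is copositive, so is $\Phi$.*

(d) *Put $d_\varepsilon=(1,d,\varepsilon e)$. If $\Phi\in G(d)$ (respectively, $R(d)$), then $N\in G(d_\varepsilon)$ (respectively, $R(d_\varepsilon)$) for all small $\varepsilon>0$.*

(e) *If the inequalities are rational, then $N$ is rational and is computed in polynomial time.*

**Proof.** Discard the empty pieces, which can be detected by linear programming. By Lemma 13 and Proposition 7, the mappings $\hat\Phi$ and $\hat\Psi$ are computed by circuits. Placed side by side, these circuits compute

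$$F(x_0,x)=\{x_0\}\times\big(\hat\Phi(x_0,x)+\hat\Psi(x_0,x)\big).$$

Let $N$ be the model of $F$ given by Theorem 10. This yields the bound on the order and part (e).

(a): By Example 1(a), the solutions of $\mathrm{LCP}(\hat q,N)$ project onto $\mathcal S((-1,q),F,0)$. The first row of the latter problem reads $x_0-1\ge0$, $x_0(x_0-1)=0$, so $x_0=1$. The remaining rows are (MCP). The statement on boundedness follows from Theorem 10(a).

(b): For the right-hand side zero, the first row forces $x_0=0$. By Lemma 13, $\hat\Psi(0,x)=\{0\}$ and $\hat\Phi(0,x)$ is a positive multiple of $\Phi(x)$. This gives the equality of kernels. Every $z\in\mathrm{SOL}(0,N)$ satisfies $\langle\hat q,z\rangle=\langle q,x\rangle$, and by Theorem 10(a) it vanishes when $x=0$. The three equivalences follow.

(c): Let $\Phi$ and $\Psi$ be copositive. For $x_0>0$, the product of $(x_0,x)$ with an element of $F(x_0,x)$ has the form

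$$x_0^2\big(1+\langle x/x_0,y+r\rangle\big),\qquad y\in\Phi(x/x_0),\quad r\in\Psi(x/x_0),$$

and it is positive. For $x_0=0$, Lemma 13 shows that these products are all nonnegative exactly when $\Phi$ is copositive. Both assertions now follow from Theorem 10(b).

(d): Let $\Phi\in G(d)$ and $z\in\mathrm{SOL}((1,d,0),N)$. The first row gives $x_0=0$. If $x=t\omega\ne0$ with $\omega\in\Delta_d$, then Lemma 13 gives $x\in\mathcal S(\tau d,\Phi,0)$ for $\tau=c(t)/(at)$, which is impossible. Hence $z=0$.

The polyhedral multifunction $\mathrm{SOL}(\cdot,N)$ is locally upper Lipschitzian [16]. All elements of $\mathrm{SOL}(d_\varepsilon,N)$ therefore have norm $O(\varepsilon)$ as $\varepsilon\downarrow0$. For small $\varepsilon$ and any such element $z$, the first $n+1$ entries of $Nz+d_\varepsilon$ are positive, so $(x_0,x)=0$. Complementarity now reads

$$\langle u,Du\rangle+\varepsilon\langle e,u\rangle=0,$$

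and $u=0$ by Theorem 10(a). By scaling, $N\in G(d_\varepsilon)$. The regular case follows from this and (b). □

**Corollary 15.** *Let $\Phi\in\mathcal P_c$ and $\Psi\in\mathcal P_0$, and let $N$ be as in Theorem 14. Suppose that one of the following holds:*

(a) *$\Phi$ and $\Psi$ are copositive, $q\in\mathcal S(0,\Phi,0)^*$, and $\hat d$ is any positive vector;*

(b) *$\Phi\in R(d)$, $q$ is arbitrary, and $\hat d=d_\varepsilon$ as in Theorem 14(d).*

*Then Lemke's algorithm for $\mathrm{LCP}(\hat q,N)$, with covering vector $\hat d$ and the lexicographic rule, stops after finitely many pivots at a vector $z$ with $\Pi z\in\mathcal S(q,\Phi,\Psi)$.*

**Proof.** The algorithm is finite and ends at a solution or on a secondary ray [1, Section 4.4]. In the latter case there are $z\ge0$, $0\ne z'\ge0$, $\theta>0$ and $\theta'\ge0$ such that

$$z+tz'\in\mathrm{SOL}\big(\hat q+(\theta+t\theta')\hat d,N\big)\quad\text{for all }t\ge0.$$

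It follows that $z'\in\mathrm{SOL}(\theta'\hat d,N)$ and

$$\langle z',Nz+\hat q+\theta\hat d\rangle=\langle z,Nz'+\theta'\hat d\rangle=0.$$

In case (b), the existence of $z'$ contradicts Theorem 14(d).

In case (a), $N$ is copositive, so $\theta'=0$ and $\langle z',Nz'\rangle=0$. Thus $z'$ minimizes the quadratic form of $N$ on the orthant, and $(N+N^{\mathsf T})z'\ge0$. Adding the two equalities above gives

$$0=\langle z,(N+N^{\mathsf T})z'\rangle+\langle\hat q,z'\rangle+\theta\langle\hat d,z'\rangle.$$

The first term is nonnegative, the second is nonnegative by Theorem 14(b), and the third is positive. This is a contradiction. □

**Remark 16.** (a) The two cases of Corollary 15 carry the hypotheses of the existence statements in [4, Theorems 14(a) and 16]. Those statements are proved there by truncating the orthant and passing to a limit. Here the solution comes from finitely many pivots on one matrix of polynomial order.

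(b) Piecewise linear problems can also be treated by following paths through a subdivision [17]. Theorem 14 needs no subdivision, and the pieces of the graphs may overlap arbitrarily.

(c) We claim no polynomial bound on the number of pivots. Nor do we claim that $N$ varies continuously with $(\Phi,\Psi)$, so the results of [4, Section 5] on perturbations of the mappings are not derived here.

## References

[1] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[2] M.S. Gowda, J.-S. Pang, Some existence results for multivalued complementarity problems, Math. Oper. Res. 17 (1992) 657–669.

[3] F. Flores-Bazán, R. López, Asymptotic analysis, existence and sensitivity results for a class of multivalued complementarity problems, ESAIM Control Optim. Calc. Var. 12 (2006) 271–293.

[4] R. López, Stability results for polyhedral complementarity problems, Comput. Math. Appl. 58 (2009).

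[5] B.C. Eaves, C.E. Lemke, Equivalence of LCP and PLS, Math. Oper. Res. 6 (1981) 475–484.

[6] W.M.G. van Bokhoven, Piecewise-Linear Modelling and Analysis, Kluwer, 1981.

[7] T. Sakurai, T. Murofushi, A study on the linear complementarity representation of piecewise linear functions, RIMS Kôkyûroku 1906 (2014).

[8] R. Mehta, Constant rank two-player games are PPAD-hard, SIAM J. Comput. 47 (2018) 1858–1887.

[9] A. Filos-Ratsikas, K.A. Hansen, K. Høgh, A. Hollender, PPAD-membership for problems with exact rational solutions: a general approach via convex optimization, in: Proc. 56th ACM Symposium on Theory of Computing, 2024.

[10] I. Adler, S. Verma, A direct reduction of PPAD Lemke-verified linear complementarity problems to bimatrix games, arXiv:1302.0067, 2013.

[11] Z.-Q. Luo, J.-S. Pang, D. Ralph, Mathematical Programs with Equilibrium Constraints, Cambridge University Press, 1996.

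[12] R. Fletcher, A class of methods for nonlinear programming with termination and convergence properties, in: J. Abadie (Ed.), Integer and Nonlinear Programming, North-Holland, 1970.

[13] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[14] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[15] A. Bemporad, K. Fukuda, F.D. Torrisi, Convexity recognition of the union of polyhedra, Comput. Geom. 18 (2001) 141–154.

[16] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981) 206–214.

[17] B.C. Eaves, H. Scarf, The solution of systems of piecewise linear equations, Math. Oper. Res. 1 (1976) 1–27.
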